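\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\Lin}{Lin}

\begin{document}
\title{Entropy Functions on Arbitrary Two-Dimensional Faces of the Polymatroid Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy functions on a 2-dimensional face of the polymatroidal region $\Gamma_n$ have been classified for $n\le4$ and for faces spanned by two matroids. In this paper, we classify them, for finite alphabets, on every 2-dimensional face of every $\Gamma_n$. There are four types. The entropic set is the whole face, or lies between two Mat\'u\v{s} staircases, or is a wedge $b>\lambda a$ up to its boundary, or is a countable union of points and segments. We prove that the finite slopes $\lambda$ that occur are exactly the nonnegative upper semicomputable real numbers. Hence there is one fixed 2-dimensional face on which it is undecidable whether an integer point is entropic. We also show that the fourth type realizes, in logarithmic coordinates, every multiplicative monoid of pairs $(v,2^k)$ with $v\le 2^k$ that spans the plane and is in NP in unary notation.
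\end{abstract}

\section{Introduction}
Let $N_n=\{1,\dots,n\}$ and let $X=(X_i,i\in N_n)$ be a random vector. Throughout, alphabets are finite and logarithms have base 2. The set function $\hh(A)=H(X_A)$ is the \emph{entropy function} of $X$, and $X$ is a \emph{characterizing random vector} of $\hh$. Such functions are called \emph{entropic} and form the \emph{entropy region} $\Gamma_n^*$. Each of them is a \emph{polymatroid}: $\hh(\varnothing)=0$ and, for $A,B\subseteq N_n$,
\begin{align}
\hh(A)&\le\hh(A\cup B),\\
\hh(A\cap B)+\hh(A\cup B)&\le\hh(A)+\hh(B).
\end{align}
The polymatroids form a polyhedral cone, the \emph{polymatroidal region} $\Gamma_n$. For $n\ge4$, the closure of $\Gamma_n^*$ is smaller than $\Gamma_n$ \cite{ZY98} and is not polyhedral \cite{Ma07}.

One approach to $\Gamma_n^*$ is to determine $F^*=F\cap\Gamma_n^*$ for the faces $F$ of $\Gamma_n$, starting with low dimensions. Mat\'u\v{s} \cite{Ma06} and Chen and Yeung \cite{CY} settled the two nontrivial kinds of 2-dimensional faces of $\Gamma_3$. Liu, Chen and Cheng settled all 59 kinds in $\Gamma_4$ \cite{LC1,LC2,LC3}. For general $n$, He and Chen \cite{HC1} defined four types of faces spanned by a polymatroid and a rank-1 matroid, and classified those in which the polymatroid is a matroid. They later treated all faces spanned by two matroids \cite{HC2}. Their methods use the structure of matroids, such as circuits, whereas already $\Gamma_4$ has extreme rays that contain no matroid.

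In this paper, we drop all assumptions on the extreme rays. Theorem~\ref{thm:class} gives the shape of $F^*$ for every 2-dimensional face. Apart from three explicit families of faces, each having a rank-1 matroid as a ray, $F^*$ is a countable union of points and segments. One of these families gives wedges $b>\lambda a$. For matroids, the slope $\lambda$ is $0$ or $\infty$ \cite[Theorem III.3]{HC2}. Theorem~\ref{thm:slope} determines all slopes that occur for polymatroids. Some of them are not computable, so the classification cannot be completed by an algorithm that decides $F^*$. Theorem~\ref{thm:monoid} shows that the discrete sets $F^*$ include, in logarithmic coordinates, every multiplicative monoid of pairs $(v,2^k)$, $v\le2^k$, that spans the plane and is in NP in unary notation. The degrees $n$ in the last two theorems are very large, and we do not try to reduce them.

Li \cite{Li} and K\"uhne and Yashfe \cite{KY} proved undecidability results for $\Gamma_n^*$ in which $n$ varies with the input. R.~Chen \cite{RC} obtained noncomputable linear images of the closure of $\Gamma_n^*$ for fixed $n$. In our results no projection is taken, and the face itself has dimension 2. Our classification differentiates the entropy map, as Majenz \cite{Maj} did for isolated extreme rays. Our constructions use additive secret sharing \cite{BL}, group labelings of random variables \cite{Ma99,Li}, and masking as in index coding \cite{EEL}. Theorem~\ref{thm:monoid} is an analogue of McKenzie's theorem on spectra of equational classes \cite{McK}.

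Section~\ref{sec:form} fixes notation and defines the four types, and Section~\ref{sec:class} proves the classification. Section~\ref{sec:build} develops a method for building faces of small dimension. Section~\ref{sec:univ} applies it to the wedges and the discrete sets.

\section{Problem formulation}\label{sec:form}
\subsection{Preliminaries on polymatroids}
We write unions by juxtaposition and put
\begin{align*}
\hh(A|C)&=\hh(AC)-\hh(C),\\
\hh(A;B|C)&=\hh(A|C)-\hh(A|BC).
\end{align*}
A \emph{Shannon equality} sets one such expression to zero. For random variables, $Y\equiv Y'$ means that each is a function of the other. For sets, $A\equiv B$ means $\hh(A|B)=\hh(B|A)=0$. A random vector is \emph{quasi-uniform} if each of its subvectors is uniform on its support.

An element of rank 0 is a \emph{loop}. The uniform matroid $U_{k,n}$ has rank function $\min\{k,|A|\}$, and $\uu$ denotes the rank function of $U_{1,n}$. An \emph{access function} is a nonzero monotone function $f:2^{N_n}\to\{0,1\}$ with $f(\varnothing)=0$. The access functions in $\Gamma_n$ are the rank-1 matroids. Each of these spans an extreme ray, all of whose points are entropic.

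Sums of entropy functions are entropic \cite[Lemma 15.3]{Ye}. A \emph{common function} of $X$ is a random variable $T$ that is a function of every $X_i$. If $\hh_t$ is the entropy function of $X$ given $T=t$, then
\begin{equation}\label{eq:mix}
\hh=\sum_t\Pr(T=t)\,\hh_t+H(T)\,\uu .
\end{equation}

\subsection{Preliminaries on faces}
The cone $\Gamma_n$ is defined by the elemental inequalities $\hh(i|N_n\setminus i)\ge0$ and $\hh(i;j|K)\ge0$ \cite[Chapter 14]{Ye}. The linear span $\Lin F$ of a face $F$ is cut out by those elemental inequalities that are equalities on $F$, and $F=\Gamma_n\cap\Lin F$. Any list of Shannon equalities defines a face. If a sum of polymatroids lies in a face, then so does each summand.

We name an extreme ray by its \emph{minimal} integer polymatroid $P$, whose ranks $\rr_P(A)$ have greatest common divisor 1. On the 2-dimensional face $F=(P_1,P_2)$, the pair $(a,b)$ stands for $a\rr_{P_1}+b\rr_{P_2}$. Deleting a common loop of $P_1$ and $P_2$ does not change the entropic pairs. We therefore assume that there is no common loop.

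\subsection{Four types of $(P_1,P_2)$}
Let $m\ge3$, and partition $N_n$ into nonempty sets $C_1,\dots,C_m$ and a possibly empty set $C_0$. For $A\neq\varnothing$, let $\rr_{P_1}(A)=1$ if $A\subseteq C_j$ for some $j\ge1$, and $\rr_{P_1}(A)=2$ otherwise. Let $P_2$ be the rank-1 matroid whose set of loops is $C_m$. We call a face $(P_1,P_2)$ of this form a \emph{Mat\'u\v{s} face} with $m$ classes. Let $\chi_m$ be the set of $v$ for which there is a $v^2\times m$ array on $v$ symbols in which any two columns contain every ordered pair. It contains every prime power $v\ge m-1$.

\begin{definition}\label{def:types}
A 2-dimensional face $F$ is called
\begin{enumerate}
\item \textbf{all-entropic} if $F^*=F$;
\item \textbf{Mat\'u\v{s}-type} of order $m$ if $(a,b)$ is entropic when $a\le\log v\le a+b$ for some $v\in\chi_m$, and non-entropic when $a+b<\log\lceil2^a\rceil$;
\item \textbf{wedge-type} with slope $\lambda\in[0,\infty]$ if all points $(0,b)$ are entropic and, among the points with $a>0$, the entropic ones are all those with $b>\lambda a$ and at most countably many with $b=\lambda a$;
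\item \textbf{ruled} if $F^*$ is a countable union of points and segments, each segment being parallel to an access function in $\Lin F$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex}
The Chen--Yeung face \cite{CY}, whose entropic points have $a=\log v$ and $b\ge0$, is ruled. The segments found in \cite{HC2} are parallel to the difference between a matroid and an elementary quotient of it, which is an access function. The face $(U_{3,4},U_{1,4})$ is wedge-type with slope $0$. The face $(V_8,U_{1,4})$ of $\Gamma_4$, where $V_8$ is the V\'amos polymatroid, has slope $\infty$ \cite{LC1}. A wedge with $0<\lambda<\infty$ belongs to none of the four types of \cite{HC1}.
\end{example}

\section{Entropy functions on 2-dimensional faces $(P_1,P_2)$}\label{sec:class}
\subsection{Information densities and scores}
The first lemma is the general form of the pointwise calculations in \cite{Ma06,LC1,HC1}.

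\begin{lemma}\label{lem:density}
Let $X$ have mass function $p$ and entropy function in a face $F$. For every $x$ with $p(x)>0$, the set function $\iota_x(A)=-\log p(x_A)$ lies in $\Lin F$.
\end{lemma}
\begin{proof}
If $\hh(i|N_n\setminus i)=0$, then $p(x)=p(x_{N_n\setminus i})$. If $\hh(i;j|K)=0$, then $p(x_K)p(x_{ijK})=p(x_{iK})p(x_{jK})$. So $\iota_x$ satisfies the equations of $\Lin F$.
\end{proof}

Fix $F=(P_1,P_2)$ and a finite support. The mass functions with exactly this support and with entropy function in $F$ are described by the polynomial equations in the last proof. They form a semialgebraic set, which is a finite union of connected real analytic manifolds \cite[Proposition 2.9.10]{BCR}. We call these manifolds \emph{cells}. Up to relabeling of the alphabets there are countably many cells, and their images under the entropy map cover $F^*$.

Let $\xi\ne0$ be a tangent vector to a cell at $p$, and let $\xi(x_A)$ denote its marginal sums. Its \emph{scores} are the random variables
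\[
\delta_A(x)=\xi(x_A)/p(x_A),\qquad A\subseteq N_n .
\]
Write $\delta=\delta_{N_n}\ne0$. The scores have three properties.
\begin{itemize}
\item[(S1)] $\delta_A=E[\delta\,|X_A]$ is an orthogonal projection of $\delta$ in $L^2(p)$, and $\delta_\varnothing=0$. In particular, the increments of $\delta_A$ along a chain of sets are mutually orthogonal.
\item[(S2)] $\delta_A=\rr_{P_1}(A)\eta_1+\rr_{P_2}(A)\eta_2$ for two random variables $\eta_1,\eta_2$. This follows by differentiating Lemma~\ref{lem:density}, since $\delta_A(x)$ is the derivative of $\ln p(x_A)$ along $\xi$.
\item[(S3)] The derivative of $\hh(A)$ along $\xi$ is $-E[\delta_A\log p(X_A)]$, which vanishes if $\delta_A=0$.
\end{itemize}

\begin{lemma}\label{lem:score}
Suppose that $F$ is neither spanned by two rank-1 matroids nor a Mat\'u\v{s} face. Then for every tangent vector $\xi\neq0$ there is an access function $f\in\Lin F$ with $\delta_A=f(A)\delta$ for all $A$.
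\end{lemma}
\begin{proof}
If $\eta_1,\eta_2$ are linearly dependent, then $\delta_A=f(A)\delta$ for some $f\in\Lin F$. Each $f(A)$ is an eigenvalue of a projection, so it is 0 or 1. Since $\|\delta_A\|$ is monotone in $A$, so is $f$.

Suppose that $\eta_1,\eta_2$ are linearly independent, and put $\mathbf g=\rr_{P_1}+\rr_{P_2}$. Then $\mathbf g(A)\neq\mathbf g(B)$ implies $\delta_A\ne\delta_B$. A plane contains at most two nonzero orthogonal vectors. So, by (S1), $\mathbf g$ increases at most twice along any chain.

Put $t=\mathbf g(N_n)$ and $C_0=\{i:\mathbf g(i)=t\}$. If $i\in A$ and $\mathbf g(A)<t$, the chain $\varnothing\subset i\subseteq A\subset N_n$ shows that $\mathbf g(A)=\mathbf g(i)$. Thus $\mathbf g(ij)<t$ implies $i\equiv j$ for $\mathbf g$. Let $C_1,\dots,C_m$ be the classes of $\equiv$ on $N_n\setminus C_0$. For $A\ne\varnothing$ we obtain
\[
\mathbf g(A)=\begin{cases}x_j,&A\subseteq C_j,\ j\ge1,\\ t,&\text{otherwise,}\end{cases}
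\]
with $0<x_j<t$.

A function of this form is a polymatroid if and only if $0\le x_j\le t$ and $x_j+x_l\ge t$ for $j\ne l$. These polymatroids form a face, since the form is imposed by equalities $\hh(A|B)=0$. As $F$ is the smallest face containing $\mathbf g$, the space $\Lin F$ is defined in the coordinates $(t,x_1,\dots,x_m)$ by those equations $x_j+x_l=t$ that hold at $\mathbf g$. Regard these equations as the edges of a graph on $\{1,\dots,m\}$.

An odd cycle through $j$ would give $x_j=t/2$ on $\Lin F$. Then $\delta_{C_j}=\delta/2$, contradicting (S1). So the graph is bipartite, and $\dim F$ exceeds its number of components by one. Hence it is connected. At $\mathbf g$, its two sides carry values $x$ and $t-x$. A side with two vertices has value greater than $t/2$, because these vertices are not adjacent. So at most one side has two or more vertices, and the graph is a star.

If $m=1$, then $F$ is given by $0\le x_1\le t$. If $m=2$, it is given by $x_1,x_2\ge0$ and $t=x_1+x_2$. In both cases its rays are rank-1 matroids. If $m\ge3$ and $m$ is the center of the star, then $F$ is given by $x_m=a$, $x_1=\dots=x_{m-1}=a+b$ and $t=2a+b$, with $a,b\ge0$. This is a Mat\'u\v{s} face. All three cases were excluded.
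\end{proof}

\begin{lemma}\label{lem:ruled}
Let $F$ be as in Lemma~\ref{lem:score}. The entropy functions in $F$ of random vectors without a nonconstant common function form a countable union of points and segments. Each segment is parallel to an access function $f\in\Lin F$ with $f\ne\uu$.
\end{lemma}
\begin{proof}
Whether there is a nonconstant common function depends only on the support. Consider a cell whose support admits none. Let $\xi\neq0$ be a tangent vector, $\dot\hh\in\Lin F$ the derivative of $\hh$ along $\xi$, and $f$ the function of Lemma~\ref{lem:score}. If $f=\uu$, then $\delta$ is a nonzero common function with mean zero, which is impossible. Hence $f(i)=0$ for some $i$, and $\dot\hh(i)=0$ by (S3). Since $i$ is not a common loop, the members of $\Lin F$ vanishing at $i$ form a line. Thus $\dot\hh$ is a multiple of $f$.

The product $\prod_i\dot\hh(i)$ therefore vanishes on the tangent bundle of the cell. This bundle is connected and the factors are analytic, so one factor vanishes identically. Then some $\hh(i)$ is constant on the cell, and the image of the cell is a connected subset of a line. If the image is not a point, some $\dot\hh$ is nonzero, and the line is parallel to the corresponding $f$.
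\end{proof}

\subsection{Every $(P_1,P_2)$ has one of the four types}
\begin{theorem}\label{thm:class}
Let $F$ be a 2-dimensional face of $\Gamma_n$ without common loops. With a suitable order of its rays, $F$ is
\begin{enumerate}
\item all-entropic if both rays are rank-1 matroids;
\item Mat\'u\v{s}-type of order $m$ if it is a Mat\'u\v{s} face with $m$ classes;
\item wedge-type if $F=(P,U_{1,n})$ and $P$ is not a rank-1 matroid;
\item ruled in every other case.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Both rays are entropic, and entropy functions can be added.

2) We follow \cite{HC1}. Restrict to one element from each of $C_1,C_2,C_m$. This gives the face of $\Gamma_3$ on which, by \cite{Ma06}, $(a,b)$ is entropic if and only if $a+b\ge\log\lceil2^a\rceil$. Conversely, let $v\in\chi_m$ and $a\le\log v\le a+b$. Draw the last entry of a row of the array from a distribution with entropy $a$, and then draw uniformly one of the $v$ rows with this entry. Let $X_i$ be the $j$th entry for $i\in C_j$, $j\ge1$, and the whole row for $i\in C_0$. This characterizes $(a,\log v-a)$, and we add a multiple of $\rr_{P_2}$.

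3) Let $\lambda$ be the infimum of $b/a$ over the entropic points with $a>0$, or $\infty$ if there are none. We may assume $\lambda<\infty$. Suppose $a>0$ and $b>\lambda a$, and choose an entropic $(a_0,b_0)$ with $b_0/a_0<b/a$. As in \cite{ZY97}, take $l$ independent copies of its characterizing vector with probability $\epsilon=a/(la_0)$, and otherwise give every variable a new symbol. By \eqref{eq:mix}, this characterizes
\[
\bigl(a,\ ab_0/a_0+H(\epsilon,1-\epsilon)\bigr).
\]
For large $l$ the second coordinate is less than $b$, and we add a multiple of $\uu$.

Now let $X$ characterize a point with $b=\lambda a$. For any common function $T$, each $\hh_t$ in \eqref{eq:mix} lies in $F^*$ and so satisfies $b\ge\lambda a$. Hence $H(T)=0$, and the point belongs to the set in Lemma~\ref{lem:ruled}. No segment of that set is parallel to the line $b=\lambda a$, since its access function $f\ne\uu$ would then be a second rank-1 matroid in $F$. So the line contains at most countably many entropic points.

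4) Here $\uu\notin F$. By \eqref{eq:mix}, no random vector with entropy function in $F$ has a nonconstant common function. Lemma~\ref{lem:ruled} applies.
\end{proof}

\begin{corollary}
Let $F$ be a 2-dimensional face. If neither ray is a rank-1 matroid, then $F^*$ has area zero. If $\Lin F$ contains no access function, then $F^*$ is countable. If $F$ is in case 4) and $P_2$ is a rank-1 matroid, then $F^*$ is a countable union of vertical half-lines.
\end{corollary}
\begin{proof}
The first two hypotheses put $F$ in case 4). Under the third, $F^*$ is closed under increasing $b$, so a nonvertical segment would give it positive area.
\end{proof}

\section{Construction of faces of small dimension}\label{sec:build}
To find out which wedges and discrete sets occur, we must impose complicated conditions on random variables while leaving only two entropies free. We first show that this is possible for conditions that prescribe uniform marginals. We then express arbitrary NP conditions in this way.

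\subsection{From schemes to faces}
For $\qq\in\mathbb Z_{>0}^d$ and $\kappa\in\mathbb Z_{\ge0}^d$, write $\qq^\kappa=\prod_sq_s^{\kappa_s}$.

\begin{definition}
A \emph{scheme} consists of a finite set $E$, a family $\Delta$ of nonempty subsets of $E$, and exponents $\kappa:\Delta\to\mathbb Z_{\ge0}^d$. The family contains all singletons and is closed under taking nonempty subsets. A \emph{realization} with parameter $\qq$ consists of functions $X_e$, $e\in E$, on a finite uniform probability space $\Omega$, such that for $A\in\Delta$ every fiber of $X_A$ has $\qq^{\kappa(A)}$ points. The \emph{point} of the realization is $(\av,b)=(\log\qq,\log|\Omega|)$.
\end{definition}

Nothing is required of $X_A$ for $A\notin\Delta$. A condition $X_g\equiv(X_e,X_f)$ is expressed by putting the nonempty subsets of $\{e,f,g\}$ into $\Delta$, with exponent $\kappa(g)$ on those that are not singletons. Equivalent copies of the variables keep different conditions from sharing two elements. The case $g=e$ says that $X_e$ determines $X_f$. All our schemes will be specified by such conditions and by the fiber sizes of single variables.

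\begin{proposition}\label{prop:face}
For every scheme there are a face $F$ of some $\Gamma_n$ and integer set functions $\rr_1,\dots,\rr_d$ such that each $\hh\in F$ has a unique form $\sum_sa_s\rr_s+b\uu$, and the following hold.
\begin{enumerate}
\item[(a)] On $F$, each $a_s$ equals some $\hh(i|j)$. For each $e\in E$, the quantity $b-\kappa(e)\cdot\av$ equals some $\hh(i;j)$.
\item[(b)] The point of every realization lies in $F^*$. At this point, every $\hh(i;j)$ is at least the minimum of $I(X_e;X_f)$ over $\{e,f\}\in\Delta$, where $e=f$ is allowed.
\item[(c)] Every random vector with entropy function in $F$ has a common function $T$ such that, given any value of $T$, the vector is quasi-uniform and its entropy function is the point of a realization.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: making all marginals uniform.} Let $M=\{0\}\cup(E\times\{1,2\})$. A nonempty $C\subseteq E\times\{1,2\}$ is \emph{good} if its projection $\bar C$ to $E$ lies in $\Delta$, and \emph{bad} otherwise. For each bad $B$, choose $e_B\in\bar B$ and put $\kappa_B=\kappa(e_B)$.

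Given a realization with sample point $\omega$, label the points of each fiber of $X_{e_B}$ by the cyclic group of order $\qq^{\kappa_B}$. Split the label of $\omega$ into uniformly random shares that sum to it, one for each element of $B$. Do this independently for all bad $B$. Let $Y_0=\omega$, and let $Y_{(e,l)}$ consist of $X_e$ and all shares of $(e,l)$.

A good set contains no bad set, so its shares are uniform, mutually independent and independent of $\omega$. Any other nonempty subset of $M$ determines $\omega$. Given $\omega$, its shares are uniform subject to one equation for each bad set it contains. Hence $Y$ is quasi-uniform, and for nonempty $C\subseteq M$,
\begin{equation}\label{eq:rho}
H(Y_C)=b+\rho(C)\cdot\av,
\end{equation}
where
\[
\rho(C)=\sum_{B\text{ bad}}\min\{|B\cap C|,|B|-1\}\,\kappa_B-\kappa'(C).
\]
Here $\kappa'(C)=\kappa(\bar C)$ for good $C$, and $\kappa'(C)=0$ otherwise. Note that $\rho(M)-\rho(C)\ge0$ coordinatewise. By \eqref{eq:rho}, a good pair over $e,f$ has mutual information $I(X_e;X_f)$, and any other pair has mutual information $H(X_e)$ for some $e$.

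Conversely, let $Y$ be any quasi-uniform vector satisfying \eqref{eq:rho} with $\av=\log\qq$. Let $\Omega$ be the support of $Y_0$, so that $|\Omega|=2^b$. Let $\Omega(y_C)$ be the support of $Y_0$ given $Y_C=y_C$. For good $C$, \eqref{eq:rho} says that the $Y_i$, $i\in C$, are independent given $Y_0$, and that $H(Y_0|Y_C)=\kappa(\bar C)\cdot\av$. Therefore
\begin{equation}\label{eq:blocks}
\Omega(y_C)=\bigcap_{i\in C}\Omega(y_i),\qquad|\Omega(y_C)|=\qq^{\kappa(\bar C)},
\end{equation}
whenever the intersection is nonempty. In particular, two sets $\Omega(y_{(e,1)})$ and $\Omega(y_{(e,2)})$ that meet are equal. So the distinct sets $\Omega(y_{(e,1)})$ partition $\Omega$. Taking them as the fibers of $X_e$ gives a realization, by \eqref{eq:blocks}.

It remains to enforce \eqref{eq:rho} by Shannon equalities. We add elements and equalities, and extend $Y$ so that they hold.

\emph{Step 2: units.} Let $L\ge2$ bound all entries of all $\rho(M)-\rho(C)$. For $i\in M$ and $\tau=(s,l)$ with $s\le d$ and $l\le L$, add an element $i_\tau$. Impose, for all $i,j\in M$,
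\[
\hh(i|i_\tau)=\hh(i_\tau|i\,j_\tau)=\hh(i_\tau;M_\tau|i)=0,
\]
where $M_\tau$ consists of $M$ and all $j_{\tau'}$ with $\tau'\ne\tau$. Then $a_\tau=\hh(i_\tau|i)=\hh(i_\tau|M)$ does not depend on $i$. The rank of any set is the rank of the elements of $M$ that it involves, plus the sum of $a_\tau$ over the $\tau$ that it involves. We extend $Y$ by $Y_{i_\tau}=(Y_i,D_\tau)$, where the $D_{(s,l)}$ are new independent variables, uniform on $q_s$ values.

\emph{Step 3: comparisons.} Let $M'$ be the current ground set. Let $\varnothing\neq C\subseteq A\cap B$, where $\hh(A;B|C)=0$ is already enforced. To \emph{compare $A$ and $B$ over $C$}, add elements $x,y,z$ and impose the following.
\begin{itemize}
\item $\hh(C|i)=\hh(i;M'|C)=0$ for $i=x,y,z$.
\item $\hh(x;y|C)=\hh(x;z|C)=\hh(y;z|C)=0$.
\item $xy\equiv Ay$, $\ xz\equiv Bz$, and $yz\equiv ABy\equiv ABz$.
\end{itemize}
Taking ranks conditional on $C$ in the last line gives
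\begin{align*}
\hh(A|C)&=\hh(x|C)=\hh(B|C),\\
\hh(y|C)&=\hh(z|C)=2\hh(A|C).
\end{align*}
All new ranks are determined. Indeed, let $S\subseteq M'$ and $c=\hh(A|C)$. Then $\hh(Sx)=\hh(SC)+c$ and
\begin{align*}
\hh(Sy)=\hh(Sz)&=\hh(SC)+2c,\\
\hh(Sxy)&=\hh(SA)+2c,\\
\hh(Sxz)&=\hh(SB)+2c,\\
\hh(Syz)=\hh(Sxyz)&=\hh(SAB)+2c.
\end{align*}
Suppose that, given $Y_C$, the variables $Y_A$ and $Y_B$ are independent and uniform on $m$ values each. Label these values by $\xi_A,\xi_B\in\mathbb Z_m$. With new independent uniform $R,R'\in\mathbb Z_m$, all the equalities hold for $Y_x=(Y_C,R)$ and
\begin{align*}
Y_y&=(Y_C,\,R+\xi_A,\,R'),\\
Y_z&=(Y_C,\,R+\xi_B,\,R+R').
\end{align*}

\emph{Step 4: the face.} Compare $\{0,0_{(s,1)}\}$ and $\{0,0_{(s,l)}\}$ over $\{0\}$ for all $s$ and all $l\ge2$. This makes $a_{(s,l)}$ a number $a_s$ independent of $l$. For each nonempty $C\subseteq M$, pick $i\in C$ and compare, over $C$, the sets $M$ and
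\[
C\cup\{i_{(s,l)}:l\le\rho_s(M)-\rho_s(C)\}.
\]
This gives $\hh(M|C)=(\rho(M)-\rho(C))\cdot\av$, which is \eqref{eq:rho} with $b=\hh(0)$. Let $F$ be the face defined by all the equalities imposed. On $F$, the rank of each nonempty set is $b$ plus an integer linear form in $\av$. This defines the $\rr_s$.

We have $a_s=\hh(0_{(s,1)}|0)$ and $b-\kappa(e)\cdot\av=\hh((e,1);(e,2))$. Together with $b=\hh(0)$, this proves uniqueness and (a). The extended vector $Y$ proves (b), by Step 1 and because each added variable determines some $Y_i$ with $i\in M$.

For (c), let $Y$ be any vector with entropy function in $F$. By Lemma~\ref{lem:density}, $\iota=\sum_s\alpha_s\rr_s+\beta\uu$ with random coefficients $T=(\alpha,\beta)$. For $i\in M$ and every $l$, we have $\alpha_s=\iota(i_{(s,l)})-\iota(i)$, so $\alpha_s$ is a function of $Y_{i_{(s,l)}}$. The two variables with $l=1,2$ are independent given $Y_i$. Hence $\alpha_s$ is a function of $Y_i$, and so is $\beta=\iota(i)-\rho(i)\cdot\alpha$. Thus $T$ is a common function.

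Conditioning on a value of $T$ divides all remaining marginal probabilities by the same number. The vector becomes quasi-uniform, with entropy function $\sum_s\alpha_s\rr_s+b\uu$ for some $b$. Each $2^{\alpha_s}$ is the size of a conditional support, hence an integer. The converse in Step 1 gives the realization.
\end{proof}

\subsection{From additive conditions to schemes}
From now on, $\qq$ is $(w)$ or $(v,w)$. We shall use Pexider's observation: if maps between abelian groups satisfy $f(x)+g(y)=k(x+y)$ for all $x,y$, then they are affine with the same linear part. It follows by setting $x=0$ and $y=0$ in turn.

\begin{definition}
A \emph{system} is a finite set of variables with finitely many conditions of two kinds.
\begin{itemize}
\item[(U)] A given tuple of sums of variables is uniform on $\qq^\nu$ values, for a given exponent $\nu$.
\item[(D)] A given sum of variables is a function of a given tuple, which is empty or occurs in a condition (U).
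\end{itemize}
One tuple occurring in (U), the \emph{base}, has the coordinatewise largest exponent and is required to determine all variables. A \emph{solution} with parameter $\qq$ consists of random variables that satisfy the conditions and take values in a group $G\cong\FF_2^k$ of order $w$.
\end{definition}

Adding constants to the variables preserves solutions. To add a \emph{fresh} variable $t$ means to append $t$ to the base and require $w$ times as many values, keeping all old conditions. Then $t$ is uniform on $G$ and independent of the earlier variables. Any other new variable is required to be a function of the current base.

\begin{lemma}\label{lem:system}
For every system there is a scheme with a variable $X_\theta$ for each tuple $\theta$ in (U), and a variable $X_*$ determined by each of its variables, such that the following holds. Every realization with constant $X_*$ carries a solution with the same parameter and with $\theta\equiv X_\theta$ for all $\theta$. Every solution arises in this way.
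\end{lemma}
\begin{proof}
Let the variables be $A_1,\dots,A_m$, where we may assume $m\ge2$, and let $\theta_0$ be the base. Choose $\kappa(*)$ so that, when $X_*$ is constant, $|\Omega|$ is $w^{m+1}$ times the number of values of $\theta_0$. Prescribing fiber sizes then amounts to prescribing uniform distributions of given sizes.

Put $J=\{0,\dots,m\}$, and introduce $R_I$ and $R'_I$ for all nonempty $I\subseteq J$. For a tuple $\theta$ of sums $\sum_{i\in I}A_i$, let $R_\theta$ and $R'_\theta$ be the corresponding tuples. We require the following, forming tuples by repeated pairing.
\begin{enumerate}
\item Every family of the $R_I$ is uniform on $w^r$ values, where $r$ is the rank of its index sets over $\FF_2$. The same holds for the $R'_I$.
\item $X_\theta$ has the size prescribed for $\theta$ and is a function of $X_{\theta_0}$, which is independent of $(R_0,\dots,R_m)$.
\item $R_0\equiv R'_0$, and $(X_{\theta_0},R_I)\equiv(X_{\theta_0},R'_I)$ for all $I$.
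\item $(R_\theta,R'_\theta)\equiv(R_\theta,X_\theta)$ for all $\theta$.
\item $(X_\theta,R_I)\equiv(X_\theta,R'_I)$ whenever $\sum_{i\in I}A_i$ is to be a function of $\theta$. For empty $\theta$, take $X_\theta=X_*$.
\end{enumerate}
A solution gives a realization. Take independent uniform $R_i\in G$, put $R'_i=R_i+A_i$ with $A_0=0$, and let $R_I$ and $R'_I$ be the sums over $I$.

For the converse, we first label the $R_I$ by a group, as in \cite{Ma99,Li}. Let $G$ be the alphabet of $R_J$, and write $R_J=\Sigma(R_0,\dots,R_m)$. Fix one value of each $R_i$ and call it $0$. When $R_j=0$ for all $j\notin I$, the variables $R_I$ and $R_J$ determine each other. Use this bijection to label the values of $R_I$ by $G$.

Now $R_I$ depends only on the entries in $I$, and $R_J$ is a function of $R_I$ and the other entries. So $\Sigma$ is unchanged if the entries in $I$ are replaced by zeros and the single entry $R_I$, at any position of $I$. In particular, an entry can be moved to any position holding a zero. Since $|J|\ge3$, the value of $\Sigma$ on two entries $g,g'$ and zeros does not depend on their positions. Call it $g+g'$. Merging three entries in two orders proves associativity. The operation is cancellative by 1), so $G$ is an abelian group and $R_I=\sum_{i\in I}R_i$. As $R_{01}$ and $R_{12}$ determine $R_{02}$, the entries $(g,-g,g)$ show that $2g=0$.

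Label the $R'_I$ in the same way. For a fixed value of $X_{\theta_0}$, apply Pexider's observation to $R'_0+R'_i=R'_{0i}$, using 3). It shows that $R'_i$ is an affine function of $R_i$, with the same linear part as the fixed bijection $R_0\mapsto R'_0$. Identify the two groups by this linear part. Then $A_i=R'_i-R_i$ is a function of $X_{\theta_0}$. Since the $R_i$ are independent of $X_{\theta_0}$, condition 4) gives $\theta\equiv X_\theta$, and 5) gives (D).
\end{proof}

\subsection{From polynomial equations to additive conditions}
A \emph{ring system} is a system together with finitely many polynomial equations over $\FF_2$ in its variables. Its solutions take values in the ring $G=\FF_2^k$, with coordinatewise operations, and satisfy the equations at every sample point. A system expresses linear equations only up to constants, and the next lemma removes this ambiguity.

\begin{lemma}\label{lem:ring}
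The equations of a ring system can be replaced by further variables and conditions (U) and (D), in the following sense. Every solution of the ring system extends to a solution of the new system. Every solution of the new system restricts to one of the ring system, after $G$ is suitably identified with $\FF_2^k$ and constants are added to the variables.
\end{lemma}
\begin{proof}
Using extra variables, we put every equation in the form $A+B=C$, $AB=C$ or $A=1$. Add a fresh variable $z$. Let $\mathcal A$ be the set of variables and $\theta$ the base at this stage. Add fresh variables $x,y$, and then variables $Q$ and $Q_A$ for $A\in\mathcal A$. Let $\mathcal B$ be the set of all variables so far. Finally, add fresh variables $r,s,t$, and a variable $[A,B]=[B,A]$ for all $A,B\in\mathcal B\cup\{r,s,t\}$. Extend the bracket bilinearly to formal sums.

Write $\sim$ for equality up to an additive constant, which is a condition (D). Impose the following.
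\begin{enumerate}
\item $[A,B]$ is a function of $(\theta,x,y)$ for $A,B\in\mathcal B$.
\item If the $(r,s,t)$-parts of formal sums $A,B$ are linearly independent, then $(A,B)$ is uniform on $w^2$ values and $[A,B]$ is a function $g_{A,B}$ of it.
\item $[x,x]\sim x$ and $Q\sim[x,y]$. For $A\in\mathcal A$, $Q_A\sim[A,y]$ and $[A,Q]\sim[x,Q_A]$.
\item $Q_A+Q_B\sim Q_C$, $[A,Q_B]\sim Q_C$, or $Q_A\sim y$, for each equation of the three respective forms.
\end{enumerate}
A solution of the ring system extends by taking the bracket to be the product.

Conversely, consider a solution of the new system, and let $A\in\mathcal B\cup\{0\}$. The identity $[A+s,t+r]=[A+s,t]+[A+s,r]$ and Pexider's observation show that $g_{A+s,t}$ is affine in its second argument. Likewise, $g_{s,A+t}$ is affine in its first argument. So $g_{s,t}$ is the sum of a bilinear map $\mu:G\times G\to G$ and affine functions of the two separate arguments. For $A,B\in\mathcal B$,
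\begin{align*}
[A,B]={}&[A+s,B+t]+[A+s,t]\\&+[s,B+t]+[s,t].
\end{align*}
By 1), we may evaluate the right side at a sample point where $s=A$ and $t=B$. This gives
\begin{equation}\label{eq:bracket}
[A,B]\sim\mu(A,B)+\ell_A(B)+\ell'_B(A),
\end{equation}
where $\ell_A$ and $\ell'_B$ are nonrandom linear maps that depend only on the names of the variables in the subscripts.

Apply \eqref{eq:bracket} to $[x,y]=[y,x]$. It follows that $\mu$ is symmetric and $\ell_x=\ell'_x$. Then $[x,x]\sim x$ gives $\mu(x,x)=x$ on $G$. For $A\in\mathcal A$, put $L_A=\mu(A,\cdot)+\ell_A$. This is a linear map depending only on $\theta$. Fix $\theta$, and compare the parts of $[A,Q]\sim[x,Q_A]$ that are bilinear in $(x,y)$. We obtain
\begin{equation}\label{eq:centroid}
L_A\,\mu(x,y)=\mu(x,L_Ay)\qquad\text{for all }x,y\in G.
\end{equation}
Take $A=z$ and subtract the case $z=0$. Then $\mu(z,\mu(x,y))=\mu(x,\mu(z,y))$, so $\mu$ is associative. Thus $(G,+,\mu)$ is a finite Boolean ring, and we identify it with $\FF_2^k$.

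Putting $y=1$ in \eqref{eq:centroid} shows that $L_A$ is multiplication by $\hat A=A+\ell_A(1)$. For fixed $\theta$, the parts of 4) that are linear in $y$ read $L_A+L_B=L_C$, $L_AL_B=L_C$ and $L_A=\mathrm{id}$, respectively. Hence the variables $\hat A$ satisfy the equations.
\end{proof}

\subsection{From NP conditions to polynomial equations}
An \emph{algebra} $(D,f)$ is a finite set with one operation of fixed arity, given by its table. Fagin's theorem \cite{Fa} states that an isomorphism-closed class of finite structures is in NP if and only if it consists of the reducts of the finite models of a first-order sentence.

\begin{lemma}\label{lem:np}
Let $\mathcal K$ be an isomorphism-closed class of algebras of arity $l$ that is in NP. Let $A_0,\dots,A_l$ be variables of a system $\mathcal S$. There is a system $\mathcal S'$ containing $\mathcal S$ such that the following hold for $w\ge2$.
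\begin{enumerate}
\item[(a)] A solution of $\mathcal S$ extends to $\mathcal S'$ if $A_0=f(A_1,\dots,A_l)$ for some $(G,f)\in\mathcal K$.
\item[(b)] In every solution of $\mathcal S'$, after constants are added to the variables, $A_0=f(A_1,\dots,A_l)$, where $(G,f)$ is a direct product of members of $\mathcal K$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ring}, it suffices to construct a ring system. Each step below uses the previous one, so their variables are added in the order 3, 2, 1. Every tuple used as an argument in (D) receives its condition (U).

\emph{Step 1: a permutation of the coordinates.} Consider finitely many pairs $(A,B)$ of variables, including a pair $(z,z')$ with $z$ fresh. We can require that $B=\sigma A$ for all these pairs, where $\sigma$ is some nonrandom permutation of the $k$ coordinates.

To do so, add fresh variables $x,t$. Add a function $x'$ of $x$ and a function $t'$ of $t$, each uniform on $w$ values. Require that $x'+t'$ be a function of $x+t$, and that $Bx'+t'$ be a function of $Ax+t$ for each pair. If $B=\sigma A$ for all pairs, then $x'=\sigma x$ and $t'=\sigma t$ satisfy these conditions.

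Conversely, Pexider's observation gives $x'\sim\sigma x$ and $t'\sim\sigma t$ for an invertible linear map $\sigma$. Putting $t=Ax$ and subtracting the case $x=0$, we get $B\,\sigma(x)=\sigma(Ax)$ for all $x$. If $z$ is a unit coordinate vector, then $z'G=\sigma(zG)=\{0,\sigma z\}$, so $\sigma z$ is a unit coordinate vector too. Hence $\sigma$ permutes the coordinates, and $x=1$ gives $B=\sigma A$.

\emph{Step 2: equality tests on the cycles of $\sigma$.} Add a constant variable $O$ and variables $I_0,Y_0$, with
\[
I_0=\sigma I_0,\qquad z+I_0O=Y_0+\sigma Y_0 .
\]
The vectors of the form $Y+\sigma Y$ are exactly those with even weight on every cycle. Letting $z$ run through the unit vectors shows that $O$ has odd weight on every cycle. For a variable $D$, add variables $I_D,W,Y$, with
\[
I_D=\sigma I_D,\quad I_DD=D,\quad I_DO+DW=Y+\sigma Y .
\]
Then $I_D$ is constant along each cycle. It is $1$ on the cycles where $D$ is nonzero, by the second equation. It is $0$ on the other cycles, by the third. If $\sigma$ is a single cycle, all these equations can be satisfied: take $O$ to be a unit vector, $I_0$ the parity of $z$, and $W$ a unit vector in the support of $D$ when $D\ne0$. Using polynomials in the $I_D$, we can now require any Boolean combination of equalities between variables to hold on every cycle.

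\emph{Step 3: the sentence.} Take a sentence for $\mathcal K$ from Fagin's theorem. Skolemize it, and replace each relation by an equation between a new function and a new constant. On sets with at least two elements, this gives an equivalent description of $\mathcal K$ by a sentence $\forall\bar y\,\psi$. Here $\psi$ is a Boolean combination of equations between terms, and $f$ is one of the function symbols.

Add fresh variables $\bar y$, and a variable for each further subterm of $\psi$. Then, for each function symbol $g$, add a fresh tuple $\bar x_g$ and a function $F_g$ of $\bar x_g$. Whenever a variable $B$ stands for $g(\bar A)$, require on every cycle that
\[
\bar x_g=\bar A\ \Longrightarrow\ F_g=B .
\]
Treat $A_0$ as standing for $f(A_1,\dots,A_l)$. Also require $\psi$ on every cycle.

For (a), expand $(G,f)$ to a model of the sentence, put $F_g=g(\bar x_g)$, and let $\sigma$ be a single cycle. For (b), let $C$ be a cycle. Define an operation $g_C$ on $\FF_2^C$ by padding its arguments with zeros, applying $F_g$, and restricting to $C$. The tuple $\bar x_g$ is uniform and independent of $(\bar A,B)$, so the implication gives $B|_C=g_C(\bar A|_C)$. Since $\bar y$ takes all values, these operations form a model of $\forall\bar y\,\psi$. Thus $(\FF_2^C,f_C)\in\mathcal K$, and we take the product over all cycles.
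\end{proof}

\section{Entropy functions on wedge-type and discrete faces}\label{sec:univ}
\subsection{The slopes of $(P,U_{1,n})$}
A real number $\lambda$ is \emph{upper semicomputable} if an algorithm enumerates the rational numbers greater than $\lambda$.

\begin{theorem}\label{thm:slope}
A number $\lambda\in[0,\infty]$ is the slope of a wedge-type face $(P,U_{1,n})$, for some $n$ and some minimal integer polymatroid $P$, if and only if $\lambda=\infty$ or $\lambda$ is upper semicomputable.
\end{theorem}
\begin{proof}
Let $\lambda<\infty$ be the slope of $F$. A rational $\gamma$ exceeds $\lambda$ if and only if some mass function has entropy function $(a,b)\in F$ with $a>0$ and $b<\gamma a$. For each support, the mass functions with entropy function in $F$ form a semialgebraic set defined over $\mathbb Q$. The points with algebraic coordinates are dense in such a set. We can enumerate these points and compute their entropies to increasing precision. So $\lambda$ is upper semicomputable.

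For the converse, Example~\ref{ex} covers $0$ and $\infty$. Let $0<\lambda<\infty$ be upper semicomputable, and fix an integer $m>\lambda$. Let $\lambda_k$ be the minimum of $m$ and the rationals greater than $\lambda$ that are enumerated within $k$ steps. Put $j_k=\lceil k\lambda_k\rceil$. Then $k\lambda\le j_k\le km$ and $j_k/k\to\lambda$.

\emph{The scheme.} We shall force $\Omega$ to be large by making an event of small probability contain a fiber of known size. Let $\mathcal K$ consist of the algebras $(D,f)$ of arity $m+2$ such that $|D|=2^k$ for some $k$, and $f(\bar y,x,t)$ is a function of $t$ alone for exactly a fraction $2^{-j_k}$ of the tuples $\bar y\in D^m$. This class is decidable in polynomial time. In a direct product of members of $\mathcal K$ that has order $w$, the fraction is positive and at most $w^{-\lambda}$.

Let $\mathcal S$ have the variables $\bar y=(y_1,\dots,y_m)$ and $x,t,t'$. Require the tuples
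\[
\bar y,\quad(\bar y,t),\quad(\bar y,t'),\quad(\bar y,x,t)
\]
to be uniform on $w^m$, $w^{m+1}$, $w^{m+1}$ and $w^{m+2}$ values, the last tuple being the base. Apply Lemma~\ref{lem:np} to $t'=f(\bar y,x,t)$, and then apply Lemma~\ref{lem:system}. Write $Z=X_*$ and $K=\kappa(*)$, and let $V_0,\dots,V_3$ be the variables of the scheme for the four tuples. We do not require $Z$ to be constant.

Add variables $W_0,W_1,W_2,W_3$ with exponents $K$, $K-1$, $K-1$, $K-2$. Require that each of $V_0,W_1,W_2$ determine $W_0$, that $W_3$ determine $W_1$ and $W_2$, and that
\begin{equation}\label{eq:link}
V_i\equiv(V_0,W_i),\qquad i=1,2,3 .
\end{equation}

\emph{Lower bound.} We claim that the point of every realization satisfies
\begin{equation}\label{eq:lower}
b-Ka\ge\lambda a .
\end{equation}
This is clear for $w=1$, so let $w\ge2$. Let $\mathcal E$ be the union of those fibers of $V_0$ on which $V_2$ is a function of $V_1$. Each fiber of $Z$ carries a realization of the scheme of Lemma~\ref{lem:system} with constant $X_*$. There, $\mathcal E$ is the event that $f(\bar y,\cdot,\cdot)$ is a function of its last argument alone. So $0<\Pr(\mathcal E)\le w^{-\lambda}$, by Lemma~\ref{lem:np}(b).

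On a fiber of $W_0$, the variables $V_0$, $W_3$ and $V_3$ are uniform on $w^m$, $w^2$ and $w^{m+2}$ values. By \eqref{eq:link}, $V_0$ is therefore independent of $(W_1,W_2)$ given $W_0$. Again by \eqref{eq:link}, a fiber of $V_0$ lies in $\mathcal E$ exactly when $W_2$ is a function of $W_1$ on it. By the independence, this depends only on the value of $W_0$. Thus $\mathcal E$ contains a fiber of $W_0$, and
\[
w^K\le|\mathcal E|\le w^{-\lambda}|\Omega| .
\]
This proves \eqref{eq:lower}.

\emph{Realizations.} Let $k\ge1$, $j=j_k$ and $G=\FF_2^k$. Choose a linear surjection $\pi:G^m\to\FF_2^j$. For $z\in\FF_2^j$, put
\[
f_z(\bar y,x,t)=\begin{cases}t,&\pi(\bar y)=z,\\ t+x,&\pi(\bar y)\ne z.\end{cases}
\]
Then $(G,f_z)\in\mathcal K$, and $t'=f_z(\bar y,x,t)$ gives a solution of $\mathcal S$. Lemmas~\ref{lem:np}(a) and \ref{lem:system} turn it into a realization on $w^K$ points. Take the disjoint union of these $2^j$ realizations, attaching the label $Z=z$ to each variable. Put $W_0=Z+\pi(\bar y)$ and
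\[
W_1=(W_0,t),\quad W_2=(W_0,t'),\quad W_3=(W_0,x,t).
\]
The tuple $(W_0,\bar y,x,t)$ is uniform on $\FF_2^j\times G^{m+2}$. Also, $t'$ equals $t$ when $W_0=0$, and $t+x$ otherwise. Hence all the added conditions hold, and we have a realization with point $(k,Kk+j)$. In each set of $\Delta$, either all variables determine $Z$ or all determine $W_0$. So the minimum in Proposition~\ref{prop:face}(b) is at least $j$.

\emph{The face.} Take $F$ and $\rr_1$ from Proposition~\ref{prop:face}, and put $\rr_P=\rr_1+K\uu$. Every member of $F$ is $a\rr_P+b'\uu$ with $b'=b-Ka$, and $a,b'\ge0$ by part (a). By part (b), $\hh=k\rr_P+j\uu$ lies in $F^*$, and $\hh(i;i')\ge j$ for all $i\ne i'$. The only elemental inequalities that are strict for $\uu$ are those for $\hh(i;i')$, where $\uu$ has value 1. Hence $\hh-j\uu=k\rr_P$ is a polymatroid.

Both summands of $\hh$ now lie in $F$, so $F=(P,U_{1,n})$. By part (a), two ranks of $P$ differ by 1, so $P$ is minimal. By part (c), \eqref{eq:mix} and \eqref{eq:lower}, every entropic point has $b'\ge\lambda a$. In particular, $P$ is not a rank-1 matroid, and $F$ is wedge-type by Theorem~\ref{thm:class}. The entropic points $(a,b')=(k,j_k)$ show that its slope is $\lambda$.
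\end{proof}

\begin{corollary}
There are a fixed $n$ and a fixed 2-dimensional face $(P,U_{1,n})$ of $\Gamma_n$ for which no algorithm decides whether a given pair of positive integers $(a,b)$ is entropic.
\end{corollary}
\begin{proof}
Take a positive slope $\lambda$ that is upper semicomputable but not computable. It is irrational, so such a pair is entropic if and only if $b/a>\lambda$. An algorithm deciding this would compute $\lambda$.
\end{proof}

\subsection{Discrete sets of entropy functions}
\begin{theorem}\label{thm:monoid}
Let $S$ be a set of pairs $(v,w)$ of positive integers, with $w$ a power of $2$ and $v\le w$. Suppose that the vectors $(\log v,\log w)$ span $\mathbb R^2$. The following are equivalent.
\begin{enumerate}
\item $S$ contains $(1,1)$, is closed under coordinatewise multiplication, and is in NP when written in unary.
\item There is a 2-dimensional face $F$ of some $\Gamma_n$, all of whose characterizing random vectors are quasi-uniform, and a basis $\mathbf g_1,\mathbf g_2$ of $\Lin F$ consisting of integer set functions, such that
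\[
F^*=\{(\log v)\,\mathbf g_1+(\log w)\,\mathbf g_2:(v,w)\in S\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Assume 2). The set $F^*$ contains $0$ and is closed under addition. The support of a quasi-uniform characterizing vector certifies that $(v,w)\in S$. It has $v^{\mathbf g_1(N_n)}w^{\mathbf g_2(N_n)}$ points, and the sizes and uniformity of its marginals can be checked in polynomial time. This proves 1).

Assume 1). Let $\mathcal K$ consist of the algebras $(D,f)$ of arity 2 in which all maps $f(y,\cdot)$ have the same image $Q$, and $(|Q|,|D|)\in S$. This class is in NP and is closed under direct products. Let $\mathcal S$ have variables $y,x,y'$. Require $y$ and $y'$ to be uniform on $v$ values each, and the base $(y,x)$ to be uniform on $vw$ values. Apply Lemma~\ref{lem:np} to $y'=f(y,x)$.

The resulting system is solvable exactly when $(v,w)\in S$. For $w=1$, both statements say that $v=1$. For $w\ge2$, a solution has $(G,f)\in\mathcal K$, and $x$ is uniform on $G$ and independent of $y$. So $y'$ has support $Q$, and $v=|Q|$. Conversely, if $(v,w)\in S$, number the elements of $G$ from $0$ to $w-1$. Take $f(y,x)=(y+x)\bmod v$, with integer addition, and let $y$ be uniform on $\{0,\dots,v-1\}$.

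Now apply Lemma~\ref{lem:system} and Proposition~\ref{prop:face}. Let $F$ be the subface on which $b=\kappa(*)\cdot\av$. By part (a), this is a Shannon equality $\hh(i;j)=0$. So the common function in part (c) is constant, and every characterizing vector on $F$ is quasi-uniform. By parts (b) and (c), $F^*$ consists of the points of the realizations with $|\Omega|=\qq^{\kappa(*)}$, that is, with constant $X_*$. This gives the stated formula, with $\mathbf g_s=\rr_s+\kappa_s(*)\uu$. The spanning hypothesis gives $\dim F=2$.
\end{proof}

\end{document}
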